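# On rational best approximation to Schur functions that are unimodular on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be analytic and bounded by one in the upper half-plane, and continuous with modulus one on $[-1,1]$. We study uniform rational approximation to $f$ on this interval, with and without the restriction to unitarity. For every such function and every degree, the unitary best approximant is a Blaschke product provided that its error is below two. If the unrestricted best error is below $\sqrt3/2$, then the complex Chebyshev approximant is unique and is an explicit constant multiple of this Blaschke product. The number $\sqrt3/2$ cannot be increased. Unitary errors below two are enclosed by bounds in terms of the eigenvalues of the Pick kernel of $f$ on the interval. If $f$ is also analytic at the endpoints and is not rational, both errors agree with the Carathéodory–Fejér singular values up to a geometrically small relative error.

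## 1 Introduction

We consider uniform approximation of a continuous function $f$ of modulus one on $I=[-1,1]$. Let $\|\cdot\|$ be the maximum norm on $I$, let $\mathcal P_n$ be the complex polynomials of degree $\le n$, and put
$$
\mathcal R_n=\{p/q \mid p,q\in\mathcal P_n,\ q\not\equiv0\},\qquad 
\mathcal U_n=\{r\in\mathcal R_n \mid |r|=1\text{ on }\mathbb R\}.
$$
Functions in $\mathcal U_n$ are called *unitary*. A *Chebyshev approximant* $r^c$ and a *unitary best approximant* $r^u$ attain, respectively,
$$
E^c_n=E_n^c(f)=\min_{r\in\mathcal R_n}\|r-f\|,\qquad E^u_n=E_n^u(f)=\min_{r\in\mathcal U_n}\|r-f\|.
$$
Both minima exist by Walsh's compactness argument [Wa31], which preserves unitarity.

The first problem is the harder one. Its solutions need not be unique [SV78], and the sufficient condition for global optimality in [Ru85] has to be verified for each candidate. The second problem is a real approximation problem for the phase, and it has been studied for particular functions. Gawlik and Nakatsukasa [GN20] treat the square root and the sign function on circular arcs. For $f(x)=e^{i\omega x}$ with $0<\omega<(n+1)\pi$, Jawecki and Singh [JS23] prove uniqueness, equioscillation and stability of $r^u$; see [Ja25] for algorithms. Our starting point is the comparison $E^u_n/2\le E^c_n<E^u_n$, proved by Jawecki [Ja24] for the exponential.

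We show that the two problems are essentially the same for a large class of functions. Let $\mathbb H$ be the open upper half-plane, and define
$$
\mathcal S=\{f \mid f\text{ analytic in }\mathbb H,\ \text{continuous on }\mathbb H\cup I,\ |f|\le1\text{ in }\mathbb H,\ |f|=1\text{ on }I\}.
$$
This class contains every inner function that is continuous on $I$. In particular, it contains the *finite Blaschke products*, that is, the unitary rational functions without poles in $\mathbb H$. Approximating these is the problem of reducing a lossless system on a frequency band. For $\omega>0$ the class also contains

- the propagators $\exp(i\omega(x+b)^\gamma)$ with $b\ge1$ and $0<\gamma\le1$, which occur for Schrödinger, fractional Schrödinger and one-way wave equations, and
- the imaginary powers $(x+b)^{i\omega}$ with $b>1$.

In the variable $z=ix$ of [JS23, Ja24], finite Blaschke products are the unitary A-stable functions.

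For $f\in\mathcal S$ we prove that $r^u$ is automatically stable when $E_n^u<2$. When $E_n^u<1$, a constant multiple of $r^u$ is the only Chebyshev approximant (Theorem 1). We then bound the errors in terms of a linear eigenvalue problem (Theorem 2). For non-rational functions analytic on $I$ we obtain their strong asymptotics (Theorem 3).

These results have the following antecedents. Automatic stability is a counterpart of the classical location of poles of real best approximants to Markov functions [Br86]. On the circle, Hankel singular values bound rational approximation errors from below [AAK71] and, through tail sums, from above [Gl84, Pe88]. Those bounds concern unrestricted approximants, whereas Theorem 2 concerns stable unitary ones on an interval and has optimal constants $2$ and $\pi$. Strong error asymptotics are known under regularity assumptions on the singularities [Ap02, MM24], and the Carathéodory–Fejér method is known to be asymptotically exact on shrinking intervals [TG83]. Theorem 3 keeps the interval fixed and assumes no regularity of the singularities.

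## 2 Main results

A *phase* of a unimodular function $f$ on $I$ is a continuous real function $h$ with $f=e^{ih}$. If $r\in\mathcal U_n$ and $\|r-f\|<2$, the *phase error* of $r$ is the phase $\phi$ of $r/f$ with values in $(-\pi,\pi)$. For $E_n^u<2$ we define $\alpha\in[0,\pi)$ and $a$ by
$$
E^u_n=2\sin(\alpha/2)=2a .
$$
Thus $\alpha$ is the least possible value of $\|\phi\|$.

**Theorem 1.** *Let $n\ge0$ and $f\in\mathcal S\setminus\mathcal R_n$.*

*(i) If $E^u_n<2$, then $r^u$ is unique and is a Blaschke product of degree exactly $n$. Its phase error has exactly $2n+2$ extremal points $-1=\eta_1<\dots<\eta_{2n+2}=1$, and $\phi(\eta_j)=(-1)^{j+1}\alpha$.*

*(ii) If $E_n^u\le1$, then $r^c=\cos(\alpha)\,r^u$ is a Chebyshev approximant, and*
$$
E^c_n=\sin\alpha=E^u_n\sqrt{1-(E^u_n/2)^2}.
$$
*If $E^u_n<1$, which is equivalent to $E^c_n<\sqrt3/2$, there is no other Chebyshev approximant.*

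The proof is given in Section 3.

For $f=e^{ih}\in\mathcal S$, let $K_f$ be the integral operator on $L^2(I)$ with the Pick kernel
$$
K_f(x,y)=\frac{f(x)\overline{f(y)}-1}{2\pi i\,(x-y)},\qquad K_f(x,x)=\frac{h'(x)}{2\pi}.
$$
By reflection, $f$ is analytic on $(-1,1)$. The kernel is therefore continuous on $(-1,1)^2$, and it is positive semidefinite by Pick's theorem. Its diagonal is integrable, so $K_f$ is of trace class. We denote its eigenvalues by $\lambda_0\ge\lambda_1\ge\dots\ge0$ and put
$$
\Lambda_m=\sum_{k\ge m}\lambda_k,\qquad\text{so that}\qquad \Lambda_0=\frac{h(1)-h(-1)}{2\pi}.
$$
For rational $f$, the nonzero $\lambda_k$ are the eigenvalues of a frequency-limited Gramian in the sense of [GJ90].

**Theorem 2.** *Let $n\ge0$ and $f\in\mathcal S$. Then $E^u_n<2$ if and only if $\Lambda_0<n+1$. In this case*
$$
2\max\Big\{\lambda_n,\ \frac{\Lambda_n}{n+1}\Big\}\ \le\ E^u_n\ \le\ \alpha\ \le\ \pi\min_{0\le m\le n}\frac{\Lambda_m}{n+1-m}. \tag{1}
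$$

The proof is given in Section 4.

Next, let $f=c_0/2+\sum_{k\ge1}c_kT_k$ be the Chebyshev expansion of $f$. Let $\sigma_0\ge\sigma_1\ge\dots$ be the singular values of the Hankel matrix $(c_{j+k+1})_{j,k\ge0}$.

**Theorem 3.** *Suppose that $f\in\mathcal S$ is not rational and extends analytically to a neighbourhood of $I$. Then there is $\kappa\in(0,1)$, depending on $f$, such that*
$$
E^c_n,\ E^u_n=\sigma_n\big(1+\mathcal O(\kappa^n)\big),\qquad n\to\infty .
$$

The proof is given in Section 5. The next two statements are proved in Section 6. The first shows that the thresholds $1$ and $\sqrt3/2$ in Theorem 1 cannot be increased.

**Proposition 4.** *Fix $\alpha\in(\pi/3,\pi/2)$. For each $n$, choose $\omega_n>0$ such that $f(x)=e^{i\omega_nx}$ has $E^u_n=2\sin(\alpha/2)$. For all sufficiently large $n$, we have $E^c_n<\sin\alpha$, there is more than one Chebyshev approximant, and none of them is a multiple of a unitary function.*

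**Corollary 5.** *(i) If $f,g\in\mathcal S$, then $E^u_n(f)\le E^u_n(fg)$ for all $n$.*

*(ii) If $f\in\mathcal S$ and $E^u_n\le1$, then*
$$
E^c_n=\tfrac12\max\, s_n\big(f(B)-f(A)\big).
$$
*Here $s_0\ge s_1\ge\dots$ denote singular values, and the maximum is over Hermitian matrices $A,B$ with spectra in $I$ and $\operatorname{rank}(B-A)\le1$.*

**Remark 6.** Theorems 1 and 2 give $E_n^c\asymp E^u_n\asymp\lambda_n$ for the usual types of decay.

- If $\lambda_k\asymp k^{-s}$ with $s>1$, take $m=\lfloor n/2\rfloor$ in (1).
- If $\lambda_k\asymp\exp(-ck^\gamma)$ with $c,\gamma>0$, take $m=n-\lfloor n^{1-\gamma}\rfloor$ for $\gamma<1$, and $m=n$ otherwise.

Unimodularity alone does not suffice for Theorem 1(ii), even for small errors. For $f=(1+i\varepsilon x^2)/(1-i\varepsilon x^2)$ and $\varepsilon\to0$, the ratio $E_1^c/E_1^u$ tends to the ratio of the complex and real best errors for $x^2$. This is less than one [SV78].

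**Example 7.** For $f(x)=e^{i\omega x}$, the operator $K_f$ is unitarily equivalent to the operator with kernel $\sin(\omega(x-y)/2)/(\pi(x-y))$. Thus the $\lambda_k$ are the prolate spheroidal eigenvalues, and $\Lambda_0=\omega/\pi$. By [Ja24, Proposition 2] and [Sl65], as $\omega\to0$,
$$
E^u_n\sim\frac{4^{-n}(n!)^2\,\omega^{2n+1}}{(2n)!\,(2n+1)!},\qquad
\lambda_n\sim\frac{4^n(n!)^6\,\omega^{2n+1}}{\pi\,\big((2n)!\,(2n+1)!\big)^2}.
$$
Hence $E^u_n/\lambda_n\to\pi(2n+1)16^{-n}\binom{2n}{n}^2$, and this tends to $2$ as $n\to\infty$. For $n=0$ and $\omega<\pi$ we have $\alpha=\omega=\pi\Lambda_0$. So neither $2$ nor $\pi$ in (1) can be replaced by a better absolute constant.

## 3 Proof of Theorem 1

Proposition 9 below limits how often a phase error can rise through a level. In Proposition 10 this yields stability and a factorization of $r^u/f$. The factorization is used in Proposition 11 to locate the spectrum of a unitary matrix, which certifies global optimality. The theorem is proved at the end of the section.

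We write $p^*(z)=\overline{p(\bar z)}$. Every unitary rational function has the form $p/p^*$ with $p$ and $p^*$ coprime.

**Proposition 8.** *Let $f=e^{ih}\in\mathcal S$. Then $h'>0$ on $(-1,1)$ unless $f$ is constant. There are finite Blaschke products $f_\nu=e^{ih_\nu}$ such that $h_\nu\to h$ uniformly on $I$ and $f_\nu\to f$ locally uniformly in $\mathbb H$.*

*Proof.* The canonical factorization of $f$ gives
$$
h'(x)=\sum_k\frac{2\operatorname{Im}z_k}{|x-z_k|^2}+\omega+\int_{|t|\ge1}\frac{d\mu(t)}{(t-x)^2},\qquad -1<x<1,
$$
where the $z_k$ are the zeros of $f$ in $\mathbb H$, $\omega\ge0$, and $\mu$ is a positive measure. This proves the first claim. Since $h$ is continuous on $I$, we have $h'\in L^1(I)$, and $\mu$ has no mass at $\pm1$.

Each of the following steps can be made with an arbitrarily small change in $L^1(I)$. Truncate the sum, and replace $\mu$ by finitely many point masses outside $I$. Then, with $M$ large, replace a mass $c$ at $t$ by an $M$-fold zero at $t+ic/(2M)$. Likewise replace $\omega>0$ by an $M$-fold zero at $2iM/\omega$.

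Normalizing $h_\nu(0)=h(0)$ gives $h_\nu\to h$ uniformly. Since $|f_\nu-f|\le2$ in $\mathbb H$, the two-constants theorem gives locally uniform convergence there. ∎

We say that $\phi$ *rises $m$ times through* $\theta$ if there are points $s_1<t_1<\dots<s_m<t_m$ in $I$ with $\phi(s_j)<\theta<\phi(t_j)$.

**Proposition 9.** *Let $f\in\mathcal S$, and let $r=p/p^*$, in lowest terms, have $n_+$ zeros in $\mathbb H$. If a phase of $r/f$ rises $m$ times through $\theta$, then $m\le n_+$. If $m=n_+$ and $r/f$ is not constant, then $p-e^{i\theta}p^*f$ has no zeros in $\mathbb H$.*

*Proof.* We may assume that $r/f$ is not constant. Let $n_-$ be the number of zeros of $p$ in the lower half-plane.

Suppose first that $f=P/P^*$ is a Blaschke product of degree $N$, and that $e^{i\theta}$ is neither a critical value of $r/f$ nor its value at infinity. Among the real solutions of $r/f=e^{i\theta}$, let the phase increase at $m_+\ge m$ points and decrease at $m_-$ points. The winding number of $r/f$ along the real line is
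$$
m_+-m_-=n_+-n_--N .
$$
All these points are zeros of the nonzero polynomial $pP^*-e^{i\theta}p^*P$. Therefore
$$
2m_+-n_++n_-+N=m_++m_-\le n_++n_-+N .
$$
Thus $m_+\le n_+$, and in the case of equality all zeros of that polynomial are real.

In general, apply this to the functions $f_\nu$ of Proposition 8 and to admissible levels $\theta_\nu\to\theta$. The $m$ rises persist for large $\nu$, so $m\le n_+$. The last claim follows from Hurwitz's theorem. ∎

**Proposition 10.** *Let $f\in\mathcal S$ and $0<E^u_n<2$. Then the conclusions of Theorem 1(i) hold, and $\phi'$ has no zeros between consecutive points $\eta_j$. Moreover, there is $V\in\mathcal S$ such that*
$$
W:=fV\quad\text{and}\quad\widetilde W:=r^uV\qquad\text{satisfy}\qquad \widetilde W=\frac{W-a}{1-aW}. \tag{2}
$$
*With $\beta=(\pi-\alpha)/2$, a phase $\psi$ of $W$ satisfies*
$$
\psi(\eta_{2j-1})=2\pi(j-1)+\beta,\qquad \psi(\eta_{2j})=2\pi j-\beta,\qquad j=1,\dots,n+1 . \tag{3}
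$$

*Proof.* Let $r=p/p^*$ be a unitary best approximant in lowest terms, with $\deg p=n-d$ and phase error $\phi$.

*Alternation.* The real-linear map
$$
w\mapsto \operatorname{Im}(w\bar p)=\frac{wp^*-w^*p}{2i} \tag{4}
$$
sends $\mathcal P_n$ to the real polynomials of degree $\le2n-d$. Its kernel consists of the products of $p$ with real polynomials of degree $\le d$. By counting dimensions, the map is onto.

Replacing $p$ by $p+tw$ changes $\phi$ by $2t\operatorname{Im}(w\bar p)/|p|^2+\mathcal O(t^2)$, uniformly on $I$. Suppose that $\phi$ alternates between $\pm\alpha$ at fewer than $2n+2-d$ points. Then some real polynomial of degree $\le 2n-d$ has the sign of $-\phi$ at all extremal points, and the error can be reduced. So there are at least $2n+2-d$ alternation points.

*Stability.* It follows that $\phi$ rises at least $n-d/2$ times through each $\theta\in(-\alpha,\alpha)$. Proposition 9 gives $n-d/2\le n_+\le n-d$. Hence $d=0$ and $n_+=n$, so $r$ is a Blaschke product of degree $n$.

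Proposition 9 also shows that $r-e^{i\theta}f$ has no zeros in $\mathbb H$ for $|\theta|<\alpha$. In particular, $r$ and $f$ have no common zeros in $\mathbb H$. By the open mapping theorem, the meromorphic function $F=r/f$ satisfies
$$
F(z)\notin\Gamma:=\{e^{i\theta}\mid|\theta|\le\alpha\},\qquad z\in\mathbb H. \tag{5}
$$

*Factorization.* Consider
$$
G(w)=\frac{w-a}{w(1-aw)},\qquad G(e^{it})=e^{i\chi(t)},\qquad\chi(t)=2\arg(1-ae^{-it}).
$$
We have $\chi'(t)=2a(\cos t-a)/|1-ae^{it}|^2$ and $\cos\beta=a$. So $\chi$ increases from $-\alpha$ to $\alpha$ on $[-\beta,\beta]$ and decreases back on $[\beta,2\pi-\beta]$. The unit circle thus covers $\Gamma$ twice. Since $G$ has degree two, it maps the open unit disc conformally onto the complement of $\Gamma$ in the Riemann sphere.

By (5), $W=G^{-1}\circ F$ maps $\mathbb H$ analytically into the disc. Its cluster set at $x\in I$ is connected and lies in the finite subset $G^{-1}(F(x))$ of the unit circle. It is therefore a single point, and $W\in\mathcal S$.

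Put $\widetilde W=(W-a)/(1-aW)\in\mathcal S$. The identity $F=G(W)$ reads $rW=f\widetilde W$. As $r$ and $f$ have no common zeros, $V=\widetilde W/r$ is analytic in $\mathbb H$. Division by a finite Blaschke product preserves the bound one, so $V\in\mathcal S$. This proves (2).

*Extremal points.* We have $\phi=\chi\circ\psi$, and $\psi'>0$ by Proposition 8. Hence the extremal points of $\phi$ are the points where $\psi\equiv\pm\beta\pmod{2\pi}$. Their signs alternate, and $\phi'\neq0$ between them.

No level is risen through more than $n$ times. So there are exactly $2n+2$ extremal points, and the first is a maximum. If $\eta_1>-1$, levels just below $\alpha$ would have an additional rise. If $\eta_{2n+2}<1$, the same would hold for levels just above $-\alpha$. This gives the asserted points and (3).

*Uniqueness.* Let $p_1/p_1^*$, in lowest terms, be another unitary best approximant, with phase error $\phi_1$. Then
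$$
\sin\big((\phi-\phi_1)/2\big)=\pm\operatorname{Im}(p\bar p_1)/|pp_1|
$$
on $I$, with a fixed sign. The left side alternates weakly in sign at the $2n+2$ points $\eta_j$. The numerator on the right has degree $\le2n$, so it vanishes identically, and the two approximants coincide. ∎

We keep the setting of Proposition 10. Put $\ell(x)=\prod_j(x-\eta_j)$ and $\mu_j=1/|\ell'(\eta_j)|$. Divided differences of order $2n+1$ annihilate $\mathcal P_{2n}$, that is,
$$
\sum_{j=1}^{2n+2}(-1)^j\mu_jP(\eta_j)=0,\qquad P\in\mathcal P_{2n}. \tag{6}
$$
Consequently
$$
\langle u,v\rangle:=\sum_{j\text{ odd}}\mu_j\,u(\eta_j)\overline{v(\eta_j)}=\sum_{j\text{ even}}\mu_j\,u(\eta_j)\overline{v(\eta_j)}
$$
is an inner product on $\mathcal P_n$. We denote its norm by $\|\cdot\|_\mu$.

Let $Au$ and $Bu$ be the polynomials in $\mathcal P_n$ that interpolate $xu(x)$ at the nodes with odd and even index, respectively. The operators $A$ and $B$ are self-adjoint, and their eigenvalues are these nodes. They agree on polynomials of degree $<n$, so $\operatorname{rank}(B-A)\le1$. For a function $g$ on $I$, the polynomial $g(A)u$ interpolates $gu$ at the odd nodes, and similarly for $B$.

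The next proof uses the monotone rotation of eigenvalues of unitary matrices, a standard tool of oscillation theory [At64].

**Proposition 11.** *Let $h$ be a phase of $f$. The unitary operator $U=f(A)^{-1}f(B)$ has eigenvalues $e^{i\theta_0},\dots,e^{i\theta_n}$ with*
$$
2\alpha\le\theta_0\le\dots\le\theta_n\le\pi+\alpha,\qquad \sum_k\theta_k=\sum_{j=1}^{n+1}\big(h(\eta_{2j})-h(\eta_{2j-1})\big).
$$

*Proof.* For a real continuous function $g$ on $I$, put
$$
U(g)=e^{-ig(A)}e^{ig(B)},\qquad\tau(g)=\sum_{j=1}^{n+1}\big(g(\eta_{2j})-g(\eta_{2j-1})\big),
$$
so that $\det U(g)=e^{i\tau(g)}$. Arrange all real arguments of the eigenvalues of $U(g)$, with multiplicity, in a nondecreasing doubly infinite sequence. Shifting a block of $n+1$ consecutive terms by one place changes its sum by $2\pi$. Hence exactly one block $\theta_0(g)\le\dots\le\theta_n(g)$ has sum $\tau(g)$. This block depends continuously on $g$. We claim that
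$$
\theta_k(g+g_1)\ge\theta_k(g)\qquad\text{if $g_1$ is a phase of a function in }\mathcal S. \tag{7}
$$

First let $e^{ig_1}=b$ be a Blaschke product of degree one. The resolvent identity shows that $b(B)-b(A)$ has rank at most one. Also $0<\tau(g_1)<2\pi$. Thus $U(g_1)=e^{i\tau(g_1)\Pi}$ for an orthogonal projection $\Pi$ of rank one. It follows that
$$
U(g+g_1)=e^{iH}U(g),\qquad H=\tau(g_1)\,e^{-ig(A)}\,\Pi\, e^{ig(A)}\ge0 .
$$
Along the analytic path $e^{itH}U(g)$, $0\le t\le1$, the arguments of the eigenvalues have derivatives $\langle Hv,v\rangle\ge0$, where $v$ runs through an orthonormal eigenbasis. These derivatives sum to $\tau(g_1)$. This proves (7) in degree one. Induction and Proposition 8 give the general case.

Now let $g=h+\phi$, which is a phase of $r^u\in\mathcal S$. By (7), $\theta_k(g)\ge\theta_k(0)=0$. Since $\phi(A)=\alpha$ and $\phi(B)=-\alpha$, we have
$$
U(h)=e^{2i\alpha}U(g),\qquad \tau(h)=\tau(g)+2(n+1)\alpha .
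$$
Therefore $\theta_k(h)=\theta_k(g)+2\alpha\ge2\alpha$.

By (3), $U(\psi)$ is the scalar $e^{i(\pi+\alpha)}$, and $\tau(\psi)=(n+1)(\pi+\alpha)$. So $\theta_k(\psi)=\pi+\alpha$ for all $k$. As $\psi-h$ is a phase of $V\in\mathcal S$, inequality (7) gives $\theta_k(h)\le\pi+\alpha$. ∎

The remaining step amounts to verifying Ruttan's sufficient condition [Ru85] with the weights $\mu_j$.

*Proof of Theorem 1.* Part (i) is contained in Proposition 10. For (ii), note that $E_n^u\le1$ means $\alpha\le\pi/3$. On $I$ we have
$$
|\cos(\alpha)r^u-f|^2=1+\cos^2\alpha-2\cos\alpha\cos\phi\le\sin^2\alpha ,
$$
so $E^c_n\le\sin\alpha$.

For any $p,q\in\mathcal P_n$, split the following sum into odd and even indices and apply the parallelogram law:
$$
\frac12\sum_{j=1}^{2n+2}\mu_j\,|(p-fq)(\eta_j)|^2=\Big\|p-\frac{f(A)+f(B)}2\,q\Big\|_\mu^2+\frac14\|(U-1)q\|_\mu^2 . \tag{8}
$$
If $p/q$ is a Chebyshev approximant, the left side is at most $(E^c_n)^2\|q\|_\mu^2$. By Proposition 11,
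$$
\alpha\le\theta_k/2\le(\pi+\alpha)/2\le\pi-\alpha .
$$
Hence $|e^{i\theta_k}-1|\ge2\sin\alpha$, and the last term in (8) is at least $\sin^2(\alpha)\|q\|_\mu^2$. This proves $E^c_n=\sin\alpha$.

If $\alpha<\pi/3$, then $\theta_k/2<\pi-\alpha$. Equality in the preceding estimates then forces $Uq=e^{2i\alpha}q$ and
$$
p=\tfrac12\big(f(A)+f(B)\big)q=\cos(\alpha)\,e^{i\alpha}f(A)q=\cos(\alpha)\,e^{-i\alpha}f(B)q .
$$
So $p=\cos(\alpha)\,r^uq$ at all $2n+2$ nodes, and therefore identically.

Finally, let $E^u_n\ge1$. The functions $f_s(x)=f(sx)$, $0\le s\le1$, belong to $\mathcal S$, and $E_n^u(f_s)$ is continuous in $s$ and vanishes at $s=0$. Choose $s$ with $E^u_n(f_s)=1$. Then $E^c_n(f)\ge E^c_n(f_s)=\sqrt3/2$, which completes the proof of the stated equivalence. ∎

## 4 Proof of Theorem 2

If $f\in\mathcal S\cap\mathcal R_n$, then $f$ is a Blaschke product of degree $\le n$. In that case $K_f$ has rank at most $n$ and trace at most $n$, and all claims are immediate. We assume $f\notin\mathcal R_n$. We first prove (1) under the hypothesis $E^u_n<2$, writing $r=r^u$ and $F=r/f$.

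*The lower bound.* Let $P$ be the orthogonal projection of $L^2(\mathbb R)$ onto the Hardy space $H^2(\mathbb H)$, and let $T$ be its compression to $L^2(I)$. Comparing kernels gives $K_g=T-gT\bar g$ for $g\in\mathcal S$. Hence the self-adjoint operator $M=K_f-K_r$ satisfies
$$
M=f\,[F,T]\,\bar r .
$$
On $I$, the factorization (2) gives
$$
F=\widetilde W/W=1+a\big(\widetilde W-\overline W\big). \tag{9}
$$
Using the boundary values of $W$ and $\widetilde W$ on all of $\mathbb R$, we have
$$
[\widetilde W-\overline W,P]=-P\widetilde W(1-P)-(1-P)\overline WP .
$$
The two terms are contractions that act on orthogonal subspaces and have orthogonal ranges. Their sum is thus a contraction, and $M$ has operator norm at most $a$. Since $K_r$ has rank at most $n$, we obtain $\lambda_n\le a$.

Next, $[\widetilde W,T]=-K_{\widetilde W}\widetilde W$ and $[\overline W,T]=\overline WK_W$. By (3), the phase of $W$ increases by $(2n+1)\pi+\alpha$ on $I$. The phase of $\widetilde W=FW$ increases by $(2n+1)\pi-\alpha$. So by (9), the trace norm of $M$ is at most
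$$
a\,(\operatorname{tr}K_W+\operatorname{tr}K_{\widetilde W})=(2n+1)a .
$$
Also $\operatorname{tr}M=\alpha/\pi\le a$. The positive part $M_+$ of $M$ therefore has trace at most $(n+1)a$. From $K_f\le K_r+M_+$ and the min-max principle we get $\Lambda_n\le(n+1)a$.

*The upper bound.* We average over level sets of $\phi$, in the spirit of Clark measures [Cl72]. Let $e_k$ be orthonormal eigenfunctions of $K_f$. For $m\le n$ put
$$
K^{(m)}(x,y)=K_f(x,y)-\sum_{k<m}\lambda_ke_k(x)\overline{e_k(y)} .
$$
This kernel is continuous and positive semidefinite on $(-1,1)^2$, and its diagonal has integral $\Lambda_m$.

For $|\theta|<\alpha$ and $j=1,\dots,n+1$, let $\xi_j$ be the solution of $\phi=\theta$ in $(\eta_{2j-1},\eta_{2j})$. At these points $f=e^{-i\theta}r$ and $\phi'<0$. Consequently
$$
K_f(\xi_j,\xi_k)=K_r(\xi_j,\xi_k)+\delta_{jk}d_j,\qquad d_j=|\phi'(\xi_j)|/(2\pi)>0 .
$$
The kernel $K_r$ is positive semidefinite because $r$ is a Blaschke product. So all $n+1$ eigenvalues of the matrix $\big(K_f(\xi_j,\xi_k)/\sqrt{d_jd_k}\big)$ are at least one.

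Replacing $K_f$ by $K^{(m)}$ changes this matrix by rank at most $m$ and leaves it positive semidefinite. At least $n+1-m$ eigenvalues remain $\ge1$, and taking the trace gives
$$
2\pi\sum_{j=1}^{n+1}\frac{K^{(m)}(\xi_j,\xi_j)}{|\phi'(\xi_j)|}\ge n+1-m .
$$
Integrate over $\theta\in(-\alpha,\alpha)$, substituting $x=\xi_j(\theta)$ in the $j$th term. This yields $2\pi\Lambda_m\ge2\alpha(n+1-m)$ and completes the proof of (1).

*The criterion for $E_n^u<2$.* If $E^u_n<2$, the phase of $f=re^{-i\phi}$ increases by at most $2\pi n+2\alpha$ on $I$. Thus $\Lambda_0<n+1$.

Conversely, let $\Lambda_0<n+1$ and consider again $f_s(x)=f(sx)$. We have $\operatorname{tr}K_{f_s}\le\Lambda_0$. By (1) with $m=0$, for each $s\in[0,1]$ either $E^u_n(f_s)=2$ or
$$
E^u_n(f_s)\le2\sin\frac{\pi\Lambda_0}{2(n+1)}<2 .
$$
The second alternative holds at $s=0$, and by continuity it holds at $s=1$. ∎

## 5 Proof of Theorem 3

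We use Trefethen's argument for nearly circular error curves [Tr81, TG83]. The required estimate comes from the omitted arc (5). Below, $\kappa\in(0,1)$ is independent of $n$ and may be increased from line to line.

Let $p\in\mathcal P_n$ be the truncated Chebyshev series of the analytic function $e^{ih/2}$. The approximant $p/p^*$ shows that $a=\mathcal O(\kappa^n)$. We may thus assume $0<\alpha<1$. By Theorem 1(ii), it suffices to prove $\sigma_n=2a(1+\mathcal O(\kappa^n))$.

*Continuation of the phase error.* Choose $\delta>0$ such that $f$ is analytic and zero-free on the closure of the $\delta$-neighbourhood $N$ of $I$. Then $|f|=1$ on $J=[-1-\delta,1+\delta]$. We also require that $h$ increases by less than one on each subinterval of $J$ of length $2\delta$.

After rescaling, Proposition 9 applies on $J$. The phase error already rises $n$ times in $I$ through each level in $(-\alpha,\alpha)$. Its continuation to $J$ must therefore satisfy
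$$
\phi\ge\alpha\ \text{ on }[-1-\delta,-1],\qquad \phi\le-\alpha\ \text{ on }[1,1+\delta]. \tag{10}
$$
So for $x\in I$, the phase of $r^u$ increases by less than $1+2\alpha<\pi$ on $[x-\delta,x+\delta]$. A zero of $r^u$ at distance less than $\delta$ from $x$ would contribute more than $\pi$. Thus $r^u$ has no zeros or poles in $N$, and $\phi$ continues analytically to $N$.

We claim that $e^{i\phi}$ omits $\Gamma$ on $N\setminus I$. At non-real points this follows from (5) and reflection. On $(1,1+\delta)$ we have $-\alpha-1<\phi\le-\alpha$, since the phase of $r^u$ is nondecreasing. If $\phi=-\alpha$ at such a point, the open mapping theorem would give nearby points where $\phi$ is real and slightly larger than $-\alpha$. By (10) these points are non-real, which is impossible. The interval $(-1-\delta,-1)$ is treated in the same way.

*Transfer to the circle.* Substitute $x=(\zeta+\zeta^{-1})/2$ and regard all functions as functions of $\zeta$. A fixed annulus $\rho^2<|\zeta|<1$ is mapped into $N\setminus I$. There $\sin(\phi/2)/a$ omits $[-1,1]$, so
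$$
\sin(\phi/2)=\tfrac a2\,(Z+1/Z)
$$
for an analytic function $Z$ with $0<|Z|<1$.

By reflection, $Z$ continues across the unit circle, on which it has modulus one and increasing argument. The $2n+1$ zeros of $\phi$ in $(-1,1)$ correspond to exactly $2(2n+1)$ points of the circle with $Z=\pm i$. Hence $Z$ has winding number $2n+1$. The positive harmonic function $-\log|Z|$ therefore has mean $(2n+1)\log(1/\rho)$ on $|\zeta|=\rho$. Harnack's inequality gives $|Z|\le\kappa^n$ on that circle.

Let $L$ be the part of the Laurent series of $fZ$ with nonnegative powers. By Cauchy's estimate, $fZ-L=\mathcal O(\kappa^n)$ on the unit circle. Since $r^u-f=iafe^{i\phi/2}(Z+1/Z)$, the function $k=r^u-iaL$ satisfies
$$
k-f=ia\big(f/Z+\mathcal O(\kappa^n)\big),\qquad|\zeta|=1 . \tag{11}
$$

*Conclusion.* Consider the functions that are meromorphic in the disc with at most $n$ poles and continuous up to the circle. By the theorem of Adamjan, Arov and Krein [AAK71], the uniform distance on the circle from $f$ to this set is $\sigma_n/2$. The function $k$ belongs to the set, so (11) gives $\sigma_n/2\le a(1+\mathcal O(\kappa^n))$.

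For large $n$, (11) also shows that $k-f$ has winding number $-(2n+1)$. Suppose that another member $k_1$ had $\max|k_1-f|<\min|k-f|$ on the circle. Then $k-k_1$ would have the same winding number, although it has at most $2n$ poles. This contradicts the argument principle. Hence $\sigma_n/2\ge a(1-\mathcal O(\kappa^n))$. ∎

## 6 Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* The bounds of [KRD21] for prolate eigenvalues give absolute constants $C,c>0$ such that, for all $\omega>0$,
$$
\lambda_k\le C\exp\Big(-c\,\frac{k-\omega/\pi}{\log(\omega+2)}\Big),\qquad k\ge\omega/\pi .
$$
By Theorem 2, $\Lambda_n\ge\alpha/\pi$ for $\omega=\omega_n$. Hence $\liminf\omega_n/n\ge\pi$.

By (3), the nondecreasing function $\psi-h$ increases on $I$ by $(2n+1)\pi+\alpha-2\omega_n=o(n)$. In the notation of Proposition 11 and its proof,
$$
\sum_k\theta_k=\tau(\psi)-\tau(\psi-h)=(n+1)(\pi+\alpha)-o(n).
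$$
Thus $\theta_n\to\pi+\alpha>2\pi-2\alpha$, and $\sin(\theta_n/2)<\sin\alpha$ for large $n$. Let $q$ be an eigenvector of $U$ for $e^{i\theta_n}$, and let $p=\frac12(f(A)+f(B))q$. Then (8) gives
$$
\sum_j\mu_j\big(|p-fq|^2-\sin^2(\alpha)|q|^2\big)(\eta_j)<0 . \tag{12}
$$

Every pair $p,q\in\mathcal P_n$ can be written as $p=\cos(\alpha)(u+iv)$ and $q=u^*+iv^*$ with $u,v\in\mathcal P_n$. On $I$ we then have
$$
|p-fq|^2-\sin^2(\alpha)|q|^2=2\cos(\alpha)\big(Q[u]+Q[v]\big),\qquad Q[u]:=\cos(\alpha)|u|^2-\operatorname{Re}(u^2\bar f). \tag{13}
$$
By (12), there is $v\in\mathcal P_n$ with $\sum_j\mu_jQ[v](\eta_j)<0$.

Now choose $u$ with $r^u=u/u^*$. Then $Q[u]=|u|^2(\cos\alpha-\cos\phi)$ is negative on $I$, except at the nodes, where it vanishes. For $w\in\mathcal P_n$,
$$
\frac{d}{dt}Q[u+tw](\eta_j)\Big|_{t=0}=2(-1)^{j+1}\sin(\alpha)\operatorname{Im}(w\bar u)(\eta_j).
$$
By (6) and the surjectivity of (4), these vectors fill the hyperplane $\sum_j\mu_jy_j=0$ in $\mathbb R^{2n+2}$. We can therefore choose $w$ such that the derivative of $Q[u+tw]+tQ[v]$ at $t=0$ is negative at every node. Then $Q[u+tw]+Q[\sqrt t\,v]<0$ on all of $I$ for small $t>0$. By (13), $E^c_n<\sin\alpha$.

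A function $r$ with error $E<1$ satisfies $|\arg(r/f)|\le\arcsin E$ on $I$. Hence every multiple of a unitary function in $\mathcal R_n$ has error at least $\sin\alpha$, and is not a Chebyshev approximant.

Finally, put $E=E^c_n$. The inversion $\zeta\mapsto(1-E^2)/\bar\zeta$ preserves the disc $|\zeta-1|\le E$. So if $r$ is a Chebyshev approximant, then so is $(1-E^2)/r^*$. The two differ, because $|r|$ is not constant on $\mathbb R$. ∎

*Proof of Corollary 5.* (i) Suppose that $E^u_n(fg)<E^u_n(f)$. Then $E_n^u(fg)<2$. Since $\operatorname{tr}K_f\le\operatorname{tr}K_{fg}$, Theorem 2 gives $0<E^u_n(f)<2$.

Let $r_1$ and $r_2$ be unitary best approximants to $f$ and $fg$, with phase errors $\phi_1$ and $\phi_2$. The difference $\phi_2-\phi_1$ is negative at the maxima $\eta_{2j-1}$ of $\phi_1$ and positive at its minima $\eta_{2j}$. So it rises $n+1$ times through zero. But it is a phase of $r_2/(r_1g)$, and $r_1g\in\mathcal S$ by Theorem 1(i). This contradicts Proposition 9.

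(ii) A Chebyshev approximant $r^c$ is a product of at most $n$ functions of degree one without poles in $I$, times a constant. By telescoping, $r^c(B)-r^c(A)$ has rank at most $n$. Hence $s_n(f(B)-f(A))\le2E^c_n$, an estimate familiar from low-rank updates of matrix functions [BCKS21]. If $f\in\mathcal R_n$, both sides vanish. Otherwise, for the operators of Proposition 11, all $n+1$ singular values of $f(B)-f(A)=f(A)(U-1)$ are at least $2\sin\alpha=2E^c_n$. ∎
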